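\documentclass[oneside, 11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\T{\top}
\def\E{\mathbf{E}}
\def\R{\mathbb{R}}
\def\Tr{\mathrm{Tr}}
\def\Diag{\mathrm{Diag}}
\def\uv{\mathbf{u}}
\def\gv{\mathbf{g}}
\def\ev{\mathbf{e}}
\def\zv{\mathbf{z}}
\def\xv{\mathbf{x}}
\def\yv{\mathbf{y}}
\def\vv{\mathbf{v}}
\def\wv{\mathbf{w}}
\def\mv{\mathbf{m}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Revisiting the convergence of LiSSA with a coin toss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
LiSSA is a standard stochastic solver for the linear systems behind influence functions. \cite{klochkov} choose its hyperparameters from a theorem that bounds the mean square error by a geometrically decaying term plus a sampling error. We show that this bound is false as stated, already in dimension one. It becomes true, with the same assumptions and the same rate, once the sampling error is doubled, and we prove this in a few lines. A coin toss decides whether to reflect the starting point in the solution, after which the only troublesome term has zero expectation. A biased coin replaces the factor $2$ by any number above $1$, at the cost of a larger constant in the decaying term. The factor $1$ is impossible whatever that constant is. The recommended step size and batch size remain valid.
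\end{abstract}

\section{Introduction}

Influence functions trace the predictions of a model back to its training examples, and most of their cost lies in inverse Hessian-vector products. \cite{koh} compute these products with LiSSA \citep{agarwal}, which amounts to stochastic gradient descent (SGD) on a quadratic objective \citep{fisher}. The main theorem of \cite{klochkov} makes two claims about this iteration: the mean converges geometrically, and the mean square error decays geometrically down to a sampling error, provided that one step is a contraction in mean square.

The difficulty in the second claim is a cross term. The same mini-batch multiplies the current error and adds new noise, so the two contributions are correlated. \cite{klochkov} carry this correlation through all the steps, sum it as a matrix geometric series, and estimate the sum by matrix inequalities. One of those inequalities does not follow from the assumptions, and the stated bound turns out to be false. We therefore cannot prove it with its original constants. We prove it with the sampling error multiplied by $2$, and show that some such factor is necessary.

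The SGD literature has two standard ways to deal with the cross term. \cite{needell} and \cite{gower} apply $\|a+b\|^2\le 2\|a\|^2+2\|b\|^2$ to the stochastic gradient at every step. This doubles the multiplicative noise and calls for a stronger contraction assumption. \cite{defossez} and \cite{jain} use the bias--variance decomposition. The error is split into a noiseless process and a process started at the solution, each is bounded by its own recursion, and the two bounds are recombined. The short treatment of \cite{jain} is the simplest earlier argument we know and the closest to ours. It is written for least squares, but it can be adapted to give the same corrected bound. Among later simplifications, \cite{meterez} assume independent label noise, so that the cross term does not arise, while \cite{chandak} treats decreasing step sizes.

In this paper, we neither estimate the cross term nor decompose the error. The variance calculation of \cite{jain} uses the fact that the cross term vanishes when the error has mean zero. Our observation is that \emph{every} run of LiSSA is one outcome of a coin toss in an experiment whose error has mean zero. That one calculation then proves the whole bound, and the decomposition, the bias estimate and the Cauchy--Schwarz step that recombines the parts are no longer needed. The device is borrowed from symmetrization in probability and from antithetic variates \citep{hammersley}. We are not aware of an earlier use of it on the starting point of SGD.

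\section{Background and notation}

Let $H\succeq0$ be a symmetric matrix, typically the Gauss-Newton Hessian of a trained model. Given a damping parameter $\lambda>0$ and a vector $\gv$, the goal is to compute $\uv^\star=(H+\lambda)^{-1}\gv$. A scalar added to a matrix stands for that multiple of the identity.

\paragraph{LiSSA iterations.} Mini-batches provide independent, identically distributed symmetric matrices $\tilde H_1,\tilde H_2,\dots$ with mean $H$ and finite second moments. From a deterministic point $\uv^0$, and with a step size $\eta>0$, the algorithm computes
\[
    \uv^t=\uv^{t-1}-\eta\left[(\tilde H_t+\lambda)\uv^{t-1}-\gv\right].
\]
Substituting $\gv=(H+\lambda)\uv^\star$, we see that the error $\ev^t=\uv^t-\uv^\star$ satisfies
\begin{equation}\label{recursion}
    \ev^t=A_t\ev^{t-1}+\xi_t,
    \qquad A_t=I-\eta(\tilde H_t+\lambda),
    \qquad \xi_t=\eta(H-\tilde H_t)\uv^\star .
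\end{equation}

\paragraph{Moments of one step.} Set $Q=I-\eta(H+\lambda)$ and $\tilde\Delta=\E\|(H-\tilde H_t)\uv^\star\|^2$. Since $\E\tilde H_t=H$,
\begin{equation}\label{moments}
    \E A_t=Q,\qquad
    \E A_t^2=Q^2+\eta^2(\E\tilde H_t^2-H^2),\qquad
    \E\xi_t=0,\qquad
    \E\|\xi_t\|^2=\eta^2\tilde\Delta .
\end{equation}

\section{Convergence of LiSSA and the batch size}\label{sec:convergence}

Theorem~1 of \cite{klochkov} assumes that, for some $\delta\in(0,1)$,
\begin{equation}\label{contraction}
    (I-\eta(H+\lambda))^2+\eta^2(\E\tilde H_t^2-H^2)\preceq(1-\delta)I .
\end{equation}
By \eqref{moments} this says $\E A_t^2\preceq(1-\delta)I$, a type of condition that \cite{lakshminarayanan} also use for averaged iterates. The mean square bound claimed in that theorem is
\begin{equation}\label{claimed}
    \E\|\uv^t-\uv^\star\|^2\le(1-\delta)^t\left(2\|\uv^0-\uv^\star\|^2+\|\uv^\star\|^2\right)+\delta^{-1}\eta^2\tilde\Delta .
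\end{equation}
The following version keeps the assumptions and the claim about the mean unchanged, and corrects \eqref{claimed}.

\begin{theorem}\label{thm:main}
If $\eta<1/(\lambda_{\max}(H)+\lambda)$, then for all $t\ge0$,
\[
    \|\E\uv^t-\uv^\star\|\le(1-\lambda\eta)^t\|\uv^0-\uv^\star\| .
\]
If $\eta>0$ and $\delta\in(0,1)$ satisfy \eqref{contraction}, then for all $t\ge0$ and all $p\in(0,1)$,
\begin{equation}\label{general}
    \E\|\uv^t-\uv^\star\|^2\le\frac{(1-\delta)^t}{1-p}\,\|\uv^0-\uv^\star\|^2+\frac1p\,\delta^{-1}\eta^2\tilde\Delta .
\end{equation}
In particular, $p=1/2$ gives
\begin{equation}\label{fair}
    \E\|\uv^t-\uv^\star\|^2\le2(1-\delta)^t\|\uv^0-\uv^\star\|^2+2\delta^{-1}\eta^2\tilde\Delta .
\end{equation}
\end{theorem}

The complete proof is in Section~\ref{proof:main}, and it relies only on \eqref{recursion} and \eqref{moments}.

Compared with \eqref{claimed}, the bound \eqref{fair} has the same rate, drops the term $\|\uv^\star\|^2$, and doubles the sampling error. It implies \eqref{claimed} with $\delta/2$ in place of $\delta$. The limiting accuracy promised by \eqref{claimed} is recovered exactly: letting $t\to\infty$ and then $p\to1$ in \eqref{general} gives
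\[
    \limsup_{t\to\infty}\E\|\uv^t-\uv^\star\|^2\le\delta^{-1}\eta^2\tilde\Delta .
\]

To turn \eqref{contraction} into a requirement on the batch size $|B|$, \cite{klochkov} introduce the condition
\begin{equation}
    \boxed{\E\tilde H_t^2-H^2\preceq\frac{C}{|B|}\Tr(H)H .}
    \tag{C.1}\label{condition}
\end{equation}
Their choice of hyperparameters is justified by the corrected theorem as well.

\begin{corollary}\label{cor:batch}
Let $H\neq0$ and assume \eqref{condition}. If $\eta=1/(\lambda_{\max}(H)+\lambda)$ and $|B|\ge C\,\Tr(H)/\lambda_{\max}(H)$, then
\[
    \E\|\uv^t-\uv^\star\|^2\le2(1-\lambda\eta)^{2t}\|\uv^0-\uv^\star\|^2
    +\frac{2C\eta\,\Tr(H)}{\lambda|B|}\,\gv^\T(H+\lambda)^{-1}\gv .
\]
\end{corollary}

The starting point is thus forgotten on the scale of $1/(\lambda\eta)$ steps. Corollary~1 of \cite{klochkov} has $\eta^2$ where we have $\eta/\lambda$, because it leaves out the factor $\delta^{-1}$ of \eqref{claimed}. Section~\ref{proof:batch} shows that this difference cannot be absorbed in an absolute constant.

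\begin{remark}
The proof of \eqref{general} does not use $H\succeq0$, and \eqref{contraction} already forces $H+\lambda$ to be invertible. The mean square bound therefore also applies to indefinite Hessians.
\end{remark}

\section{Can the original constants be kept?}\label{sec:constants}

Write $S=\eta^2(\E\tilde H_t^2-H^2)\succeq0$, so that $\E A_t\xi_t=S\uv^\star$. Expanding the square in \eqref{recursion} gives
\begin{equation}\label{cross}
    \E\|\ev^t\|^2=\E\|A_t\ev^{t-1}\|^2+2\langle Q^{t-1}\ev^0,S\uv^\star\rangle+\eta^2\tilde\Delta .
\end{equation}
Condition \eqref{contraction} guarantees only $\|Q\|\le\sqrt{1-\delta}$. The middle term can therefore be positive and decay more slowly than $(1-\delta)^t$. No enlargement of the decaying term in \eqref{claimed} makes up for this, even at the natural starting points $\gv$ and $0$.

\begin{lemma}\label{lem:counter}
For every constant $M$, there is a problem with $\tilde H_t\succeq0$ and $\eta<1/(\lambda_{\max}(H)+\lambda)$ that satisfies \eqref{contraction}, and a step $t$, such that
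\begin{equation}\label{violation}
    \E\|\uv^t-\uv^\star\|^2>M(1-\delta)^t\left(\|\uv^0-\uv^\star\|^2+\|\uv^\star\|^2\right)+\delta^{-1}\eta^2\tilde\Delta .
\end{equation}
There is such a problem in dimension one with $\uv^0=\gv$, and another in higher dimension with $\uv^0=0$.
\end{lemma}

Theorem~\ref{thm:main} and Lemma~\ref{lem:counter} together show that a bound of the form
\[
    \E\|\uv^t-\uv^\star\|^2\le M(1-\delta)^t\left(\|\uv^0-\uv^\star\|^2+\|\uv^\star\|^2\right)+c\,\delta^{-1}\eta^2\tilde\Delta
\]
follows from \eqref{contraction}, with $M$ depending only on $c$, \emph{if and only if} $c>1$. The original inequality does survive when $\delta$ is small compared with the rate at which the mean converges.

\begin{lemma}\label{lem:small}
Assume $\eta<1/(\lambda_{\max}(H)+\lambda)$, and let \eqref{contraction} hold with $0<\delta\le\lambda\eta/4$. Then \eqref{claimed} is true, even without the term $\|\uv^\star\|^2$.
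\end{lemma}

Both lemmas are proved in Section~\ref{proof:constants}. Neither is used in Theorem~\ref{thm:main} or Corollary~\ref{cor:batch}.

\section{Conclusion}

Randomizing the starting point reduces the mean square analysis of LiSSA to one scalar recursion without a cross term. This gives the theorem of \cite{klochkov} under its original assumptions and at its original rate, up to a factor on the sampling error that can be brought arbitrarily close to $1$ but cannot be removed. The coin appears only in the proof, and the algorithm is unchanged.

\appendix

\section{Postponed proofs from Section~\ref{sec:convergence}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

The pair $(A_t,\xi_t)$ is independent of $\ev^{t-1}$, so \eqref{recursion} gives $\E\ev^t=Q^t\ev^0$. If $\eta<1/(\lambda_{\max}(H)+\lambda)$, then $0\preceq Q\preceq(1-\lambda\eta)I$, which proves the first claim.

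For the second claim, toss a coin that shows heads with probability $p$, independently of the batches. Run the recursion $\zv^t=A_t\zv^{t-1}+\xi_t$ from $\zv^0=\ev^0$ on heads, and from $\zv^0=-\frac{p}{1-p}\ev^0$ on tails. Then $\E\zv^0=0$ and $\E\|\zv^0\|^2=\frac{p}{1-p}\|\ev^0\|^2$.

As above, $\E\zv^t=Q^t\,\E\zv^0=0$ for every $t$. Hence, by independence and $\E A_t^2\preceq(1-\delta)I$,
\[
    \E\|\zv^t\|^2
    =\E\|A_t\zv^{t-1}\|^2+2\langle\underbrace{\E\zv^{t-1}}_{=\,0},\E A_t\xi_t\rangle+\E\|\xi_t\|^2
    \le(1-\delta)\,\E\|\zv^{t-1}\|^2+\eta^2\tilde\Delta .
\]
On heads we have $\zv^t=\ev^t$, and $\ev^t$ is independent of the coin. Iterating the last display, we get
\[
    p\,\E\|\ev^t\|^2\le\E\|\zv^t\|^2\le(1-\delta)^t\frac{p}{1-p}\|\ev^0\|^2+\delta^{-1}\eta^2\tilde\Delta .
\]
Dividing by $p$ gives \eqref{general}. \qed

\subsection{Proof of Corollary~\ref{cor:batch}}\label{proof:batch}

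Put $L=\lambda_{\max}(H)$ and $K=C\,\Tr(H)/|B|\le L$. Then $Q=\eta(L-H)$ and $H^2\preceq LH$, so \eqref{condition} gives
\[
    \E A_t^2\preceq\eta^2\left[(L-H)^2+LH\right]\preceq\eta^2L^2I=(1-\lambda\eta)^2I .
\]
Thus \eqref{contraction} holds with $\delta=1-(1-\lambda\eta)^2\ge\lambda\eta$. Also by \eqref{condition},
\[
    \tilde\Delta\le K[\uv^\star]^\T H\uv^\star\le K\,\gv^\T(H+\lambda)^{-1}\gv .
\]
It remains to substitute both estimates in \eqref{fair}. \qed

\paragraph{The factor $\eta/\lambda$ cannot be replaced by $\eta^2$.} Let $L\ge1$, $\lambda=1$, and $\tilde H_t=\Diag(h_t,L)$, where $h_t=L+1$ with probability $1/(L+1)$ and $h_t=0$ otherwise. Then $h_t$ has mean $1$ and variance $L$, and the assumptions of the corollary hold with $|B|=1$, $C=L/(L+1)$ and $\eta=1/(L+1)$. Take $\gv=(2,0)^\T$ and $\uv^0=\uv^\star=(1,0)^\T$. By \eqref{cross},
\[
    \lim_{t\to\infty}\E\|\ev^t\|^2=\frac{\eta^2L}{1-(1-2\eta)^2-\eta^2L}\ge\frac{\eta L}{4}\ge\frac18 ,
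\]
whereas $\eta^2\Tr(H)\,\gv^\T(H+\lambda)^{-1}\gv=2/(L+1)$ tends to zero as $L$ grows.

\section{Postponed proofs from Section~\ref{sec:constants}}\label{proof:constants}

\subsection{Counter-examples: proof of Lemma~\ref{lem:counter}}

\paragraph{Case of $\uv^0=\gv$.} In dimension one, let $\tilde H_t$ equal $0$ or $2$ with equal probabilities. This is the Gauss-Newton Hessian $x^2$ of the binary classifier with logits $(\theta x,-\theta x)$ at $\theta=0$, for one input $x$ drawn from $\{0,\sqrt2\}$. Take $\lambda=1$, $\eta=1/4$ and $\uv^0=\gv=2$. Then $H=\uv^\star=\ev^0=\tilde\Delta=1$, $Q=1/2$ and $S=1/16$. Condition \eqref{contraction} holds with equality for $\delta=11/16$, and $\delta^{-1}\eta^2\tilde\Delta=1/11$.

By \eqref{cross}, the sequence $a_t=\E\|\ev^t\|^2$ satisfies $a_0=1$ and $a_t=\frac5{16}a_{t-1}+\frac18\,2^{-(t-1)}+\frac1{16}$. Therefore,
\[
    a_t=\frac1{11}+\frac23\left(\frac12\right)^t+\frac8{33}\left(\frac5{16}\right)^t .
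\]
Since $1/2>5/16$, inequality \eqref{violation} holds for all large $t$. The bound \eqref{claimed} itself fails at $t=4$, where
\[
    a_4=\frac{1105}{8192}>0.13,\qquad\text{while}\qquad 3\left(\frac5{16}\right)^4+\frac1{11}<0.12 .
\]
The example also locates the gap in the proof of \cite{klochkov}, which infers $S\preceq\eta(H+\lambda)-\delta I$ from \eqref{contraction}. Here the left side is $1/16$ and the right side is $-3/16$.

\paragraph{Case of $\uv^0=0$.} In $\R^{2+n}$, take $\lambda=1$, $\eta=1/10$, and
\[
    H=\Diag(7,5,4,\dots,4),\qquad \vv=(1,1,0,\dots,0)^\T,\qquad \uv^\star=(2,-1,0,\dots,0)^\T,
\]
with $\gv=(H+\lambda)\uv^\star$. Let $\wv_t$ be one of the last $n$ coordinate vectors, chosen uniformly and given a uniformly random sign. Set $\tilde H_t=H-\vv\wv_t^\T-\wv_t\vv^\T$. The perturbation has norm $\sqrt2$, so $\tilde H_t\succ0$. We have $\tilde\Delta=1$ and
\[
    Q=\Diag(0.2,\,0.4,\,0.5,\dots,0.5),\qquad S=\eta^2\left(\vv\vv^\T+2\,\E\wv_t\wv_t^\T\right).
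\]
The matrix $Q^2+S$ is block diagonal. Its $2\times2$ block has norm at most $0.18$, and its other block is $(\frac14+\frac1{50n})I$. So \eqref{contraction} holds with $1-\delta=\frac14+\frac1{50n}$.

Write $\uv^k=\xv^k+\yv^k$, where $\xv^k$ is the projection on the first two coordinates. The iterations read
\[
    \xv^k=Q\xv^{k-1}+\eta\gv+\eta\langle\wv_k,\yv^{k-1}\rangle\vv,
    \qquad
    \yv^k=\tfrac12\yv^{k-1}+\eta\langle\vv,\xv^{k-1}\rangle\wv_k .
\]
Fix $t\ge3$, and consider the event that $\wv_1,\dots,\wv_t$ are pairwise orthogonal. Its probability tends to $1$ as $n\to\infty$. On this event $\langle\wv_k,\yv^{k-1}\rangle=0$ for $k\le t$, since $\yv^{k-1}$ lies in the span of $\wv_1,\dots,\wv_{k-1}$. Hence $\xv^k=(I-Q^k)\uv^\star$ and
\[
    c_k:=\langle\vv,\xv^k\rangle=1+0.4^k-2\cdot0.2^k .
\]
We have $c_k\ge1$ for $k\ge1$, and $c_k^2\ge1+0.4^k$ for $k\ge2$. On the same event, therefore,
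\[
    \|\ev^t\|^2\ge\|\yv^t\|^2=\eta^2\sum_{k=0}^{t-1}4^{-(t-1-k)}c_k^2
    \ge\eta^2\left(\frac43-\frac{16}3\,4^{-t}+0.4^{\,t-1}\right).
\]
As $n\to\infty$, the right side of \eqref{violation} tends to $10M\,4^{-t}+\frac43\eta^2$. Since $0.4>1/4$, we obtain \eqref{violation} by choosing first $t$ and then $n$ large enough. \qed

\subsection{Proof of Lemma~\ref{lem:small}}

Write $a_t=\E\|\ev^t\|^2$, $b_t=\|\E\ev^t\|$ and $r=(\delta^{-1}\eta^2\tilde\Delta)^{1/2}$, so that $[\uv^\star]^\T S\uv^\star=\delta r^2$. Fix $t\ge1$, and put $\mv=\E\ev^{t-1}$ and $d=b_{t-1}-b_t$. Since $\|Q\|\le1-\lambda\eta$, we have $d\ge4\delta b_{t-1}$. Since $S\preceq I-Q^2$,
\[
    \delta\,\mv^\T S\mv\le\delta(b_{t-1}^2-b_t^2)\le2\delta b_{t-1}d\le d^2/2 .
\]
By the Cauchy--Schwarz inequality and $1/\sqrt2<3/4$,
\[
    \mv^\T S\uv^\star\le rd/\sqrt2\le r(d-\delta b_{t-1})=r\left[(1-\delta)b_{t-1}-b_t\right].
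\]
Substituting this in \eqref{cross} gives
\[
    a_t+2rb_t-r^2\le(1-\delta)\left(a_{t-1}+2rb_{t-1}-r^2\right).
\]
Finally, $a_0+2rb_0-r^2=2b_0^2-(b_0-r)^2\le2b_0^2$, and so $a_t\le2(1-\delta)^tb_0^2+r^2$. \qed

\end{document}
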